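# The Price of Hard Constraints in Online Multi-task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker plays $M$ tasks at once, with $N$ actions in each, and competes with the best vector of actions satisfying a constraint. We ask by what factor his minimax regret grows when he must obey the constraint himself. Under bandit feedback we show that, up to logarithmic factors, the largest possible factor is $\sqrt M$ when $N$ is bounded and $M$ when $N\ge 2M^3$. We also bound this factor independently of the number of tasks. Finally, for a continuum of tasks, we determine up to logarithms the bandit regret when the comparison class has $m$ shifts and the decision maker may use $k\ge m$. Additional shifts lower the regret from $n^{2/3}$ to $\sqrt n$ when $m=1$, and do not change its order when $m\ge2$.

## 1 Introduction

Lugosi, Papaspiliopoulos and Stoltz [LPS09] model the relatedness of several tasks by a set of legal vectors of actions. This set has two roles. It is the comparison class in the definition of the regret, and it limits what the decision maker may play. The second role makes the constraint *hard*, and it is what separates their model from earlier ones such as [ABR07], where the constraint is *soft*. They study the computational consequences of this requirement. We ask what it costs in regret, and we call the ratio of the two minimax regrets the *price* of the constraint.

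As an illustration, take a seller who sends one offer to all customers below some age and another offer to the rest, and who sees only the total revenue of each campaign. To compare two nearby cut-off ages he has to try them, and this tells him little about other cut-offs. If he may also send campaigns that alternate between the offers, he can test many age groups at once. We show that such campaigns can have exactly the expected revenue of randomized legal ones, and that they reduce the regret after $n$ rounds from about $n^{2/3}$ to about $\sqrt n$.

Nothing of this kind happens under full information. There the minimax regret is at most twice the sequential Rademacher complexity [RST10]. The matching lower bound uses losses with random signs, against which legal and illegal plays do equally well. We therefore consider bandit feedback.

Bandit regret under hard constraints is studied in the literature on linear and combinatorial bandits; see [BCK12] for the general upper bound and [CHK17] for a matching lower bound in the unconstrained multi-task problem. Plays outside the comparison class are used for best-arm identification in [FJJR19], fit the linear partial monitoring framework of [KLK20], and serve a computational purpose in [HHLL18]. To our knowledge, the two minimax regrets have not been compared over all constraint sets.

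We find the worst-case price in terms of the number $M$ of tasks, up to logarithms, in two regimes. It is $\sqrt M$ when the number $N$ of actions is bounded, and this value is attained by one of the examples of [LPS09]. It is $M$ when $N\ge2M^3$. We then show that, however many tasks there are, the price is at most $\min\{(nN)^{1/4},n^{1/3}\}$, again up to a logarithm. We do not know whether these last two exponents are optimal.

For a continuum of tasks, [LPS09] observe that the bandit problem can be handled by discretization. Combined with [BCK12], this gives regret of order $n^{2/3}$. We prove that this rate is optimal under the hard constraint, and we determine how it changes as the constraint is relaxed.

## 2 Setup and notation

There are $M\ge2$ tasks with a common action set $\mathcal X=\{1,\dots,N\}$, where $N\ge2$. An *array* is a family $f=(f^{(j)}(y))$ of real numbers indexed by tasks $j$ and actions $y$. Its value at a vector $x\in\mathcal X^M$ is
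$$f(x)=\frac1M\sum_{j=1}^M f^{(j)}(x_j),$$
and $\|f\|_\infty$ is its largest entry in absolute value. We write $d(x,x')$ for the fraction of tasks in which $x$ and $x'$ differ.

At round $t$ the opponent chooses an array $\ell_t$ with entries in $[0,1]$, possibly depending on past plays. The decision maker simultaneously draws $X_t\in\mathcal X^M$, and observes only $\ell_t(X_t)$. (We average over the tasks, whereas [LPS09] sum; this does not affect the price.) His regret against a nonempty set $\mathcal A\subset\mathcal X^M$ is, as in the bandit section of [LPS09],
$$R_n=\mathbb E\sum_{t=1}^n\ell_t(X_t)-\min_{a\in\mathcal A}\mathbb E\sum_{t=1}^n\ell_t(a).$$
Let $H_n$ be the minimax value of $R_n$ when every $X_t$ must belong to $\mathcal A$, and let $S_n$ be its minimax value when $X_t$ is unrestricted. Then $0\le S_n\le H_n\le n$, and the price is $H_n/S_n$.

The letters $c,C$ denote positive universal constants that may change from line to line. Constants with a subscript are fixed.

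We use two known results. The first is the standard inequality for exponential weights (see, e.g., [CL06]). If $q_t(a)\propto\exp(-\eta\sum_{s<t}g_s(a))$ on a set of $K$ elements and $\eta|g_t|\le1$, then for all $a$,
$$\sum_{t}\Big(\sum_b q_t(b)g_t(b)-g_t(a)\Big)\le\frac{\ln K}{\eta}+\eta\sum_t\sum_b q_t(b)g_t(b)^2.\tag{1}$$
The second is [BCK12, Theorem 4]: with $K$ actions in $\mathbb R^D$ and linear losses bounded by $1$, bandit regret $2\sqrt{3nD\ln K}$ is achievable. If $N_{\mathcal A}$ is the largest number of actions that $\mathcal A$ uses in a single task, this gives
$$H_n\le2\sqrt{3nMN_{\mathcal A}\ln|\mathcal A|}.\tag{2}$$

### Structure of the paper

We first describe the two constraints that turn out to be the most expensive, and collect the tools for our lower bounds. We then present a forecaster that profits from violating the constraint. The next two sections bound the price of an arbitrary constraint, in terms of $M$ and of $n$ respectively. The last section treats a continuum of tasks.

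## 3 Motivating examples

**Example 1 (Constancy constraint).** A vector $x$ has a *shift* at $j$ if $x_j\ne x_{j+1}$. As in [LPS09], let $\mathcal C_m$ be the set of vectors with at most $m$ shifts. The seller of the introduction faces $\mathcal C_1$.

**Example 2 (Signature constraint).** Here the decision maker must play a codeword and use one task to declare which codeword it is. Let $\mathbb F$ be a prime field with $M\le|\mathbb F|\le2M$, and view the tasks as distinct elements of $\mathbb F$. The actions are the elements of $\mathbb F$ and $M^3$ further symbols, called signatures, so $2M^3$ actions suffice.

Take $M^4$ distinct polynomials over $\mathbb F$ of degree at most $3$. Give each polynomial $P$ its own pair, formed by a task $j(P)$ and a signature. The vector $a_P$ plays this signature in task $j(P)$ and plays $P(j)$ in every other task $j$. The set $\mathcal A$ consists of the vectors $a_P$. This adapts the lower-bound construction for misspecified linear models in [DKWY20, LSW20], with the signatures carrying the misspecification.

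## 4 Lower bounds with a common noise

Following [CHK17], we add the same noise to all tasks. We take it bounded, which avoids logarithmic factors in $n$. Let
$$\psi(z)=\sqrt{96}\,(1/4-|z|)_+,$$
and let $Z_1,Z_2,\dots$ be i.i.d. with density $\varphi=\psi^2$. For $\|f\|_\infty\le1/4$, the *opponent $f$* plays
$$\ell_t^{(j)}(y)=\tfrac12+f^{(j)}(y)+Z_t.$$
Fix a strategy, which we allow to stop before round $n$. Let $\mathbb P_f$ be the law of its plays and observations against this opponent.

**Lemma 1.** *There is a universal $v_0\in(0,1/2]$ such that the following hold for every opponent $f_0$.*

1. *If an event $E$ implies $\sum_t(f(X_t)-f_0(X_t))^2\le v_0$, then $|\mathbb P_f(E)-\mathbb P_{f_0}(E)|\le1/8$.*
2. *For each $s\le1/2$ there is a law $\mathbb Q$ such that $\mathrm{KL}(\mathbb P_f,\mathbb Q)\le Cns^2$ for all opponents $f$ with $\sup_x|f(x)-f_0(x)|\le s$.*

**Proof.** For $0<s\le1/2$ let $g=\varphi+s^2$ on $[-1,1]$, and let $\bar\varphi_s=g/(1+2s^2)$, which is a density. Put $\bar\varphi_0=\varphi$. Since $\psi$ is $10$-Lipschitz, for $|u|\le s$ we have
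$$|\varphi(z-u)-g(z)|\le20s\psi(z)+101s^2\le121s\sqrt{g(z)}.$$
Using $\ln r\le r-1$ and $\int g\ge1$, we get
$$\mathrm{KL}\big(\varphi(\cdot-u),\bar\varphi_s\big)\le2s^2+\int_{-1}^1\frac{(\varphi(z-u)-g(z))^2}{g(z)}\,dz\le Cs^2.$$
For the second claim, let $\mathbb Q$ draw each observation from $\bar\varphi_s$ translated by $1/2+f_0(X_t)$, and apply the chain rule.

For the first claim, put $u_t=f(X_t)-f_0(X_t)$. Interrupt the game, before the observation, as soon as a play makes $\sum u_t^2$ exceed $v_0$. This does not change the probabilities of $E$. Define $\mathbb Q$ as before, but with $\bar\varphi_{|u_t|}$ at round $t$. Both interrupted laws have divergence at most $Cv_0$ from $\mathbb Q$. Pinsker's inequality gives the claim when $v_0$ is small enough. ∎

The next lemma is a stopped version of the usual argument for multi-armed bandits [ACFS02]. Set $C_0=17/v_0$.

**Lemma 2.** *Let $f_0,\dots,f_K$ be opponents, and let $z_1,\dots,z_K$ be $[0,1]$-valued functions such that $|f_i(x)-f_0(x)|\le\Delta z_i(x)$ for all $x$. Put $T_i=\sum_{t\le n}z_i(X_t)$. If $B>0$ and $K\ge C_0B(1+n\Delta^2)$, then*
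$$\frac1K\sum_{i=1}^K\mathbb P_{f_i}\Big(T_i<\frac n2\ \text{ or }\ \sum_{l}T_l>Bn\Big)\ge\frac34.$$

**Proof.** Stop the strategy just before a play that would bring $\sum_lT_l$ above $Bn$. Let $T_i'$ be the sums for the stopped strategy. In every outcome, at most $K/8$ of the events $E_i=\{T_i'\le8Bn/K\}$ fail, so the average of $\mathbb P_{f_0}(E_i)$ is at least $7/8$. On $E_i$, the stopped strategy satisfies
$$\sum_t(f_i(X_t)-f_0(X_t))^2\le8Bn\Delta^2/K\le v_0.$$
By Lemma 1, the average of $\mathbb P_{f_i}(E_i)$ is at least $3/4$. Finally, on $E_i$ either the strategy was stopped, or $T_i=T_i'<n/2$. ∎

We call a set *$\delta$-separated* if its pairwise distances exceed $\delta$.

**Lemma 3.** *If $\mathcal A$ contains $K\ge2$ vectors that are $\delta$-separated and lie within distance $2\delta$ of some vector $a_0$, then $S_n\ge c_1\min\{n\delta,\sqrt{n\ln K}\}$.*

**Proof.** Call these vectors $a_1,\dots,a_K$. For $0\le i\le K$, let $f_i^{(j)}(y)=\theta\,\mathbb I\{y\ne a_{i,j}\}$, where
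$$\theta=\min\Big\{\frac14,\ \frac c\delta\sqrt{\frac{\ln K}n}\Big\}.$$
Then $f_i(x)=\theta d(x,a_i)$, and so $|f_i(x)-f_0(x)|\le2\theta\delta$. For $c$ small enough, Lemma 1 gives a law $\mathbb Q$ with $\mathrm{KL}(\mathbb P_{f_i},\mathbb Q)\le(\ln K)/20$ for all $i$.

The events $E_i=\{\sum_td(X_t,a_i)\le n\delta/2\}$, for $1\le i\le K$, are disjoint. Suppose that $\mathbb P_{f_i}(E_i)>3/4$ for all $i$, and take $i$ with $\mathbb Q(E_i)\le1/K$. Then $\mathrm{KL}(\mathbb P_{f_i},\mathbb Q)$ is at least the divergence of a Bernoulli$(3/4)$ law from a Bernoulli$(1/K)$ law. The latter is at least $(\ln K)/10$ for all $K\ge2$, a contradiction.

Hence $\mathbb P_{f_i}(E_i)\le3/4$ for some $i$. Against this opponent the regret is $\theta\,\mathbb E\sum_td(X_t,a_i)\ge\theta n\delta/8$. ∎

## 5 Exponentially weighted averages with crossover

In this section $\mathcal A=\mathcal C_1$. The forecaster draws two legal vectors and splices them at random. Splicing preserves the distribution of the action in each task, and hence the expected loss, but it lets one observation carry information about many blocks of tasks. The ingredients are familiar: dyadic decompositions, simultaneous random-sign perturbations [Spa92], and a telescoping variance bound similar to the one used for auctions in [CGGG17].

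### 5.1 The forecaster

Let $L=\lceil\log_2M\rceil$. For $r=0,\dots,L$, cut the tasks into consecutive *blocks of level $r$*, each of length $2^r$ except possibly the last. Blocks of different levels are regarded as distinct. Given an integer $w\ge1$, divide the blocks of each level into *groups* of $w$ consecutive blocks, the last group possibly being smaller.

An initial or final segment of the tasks is a disjoint union of blocks, with at most one block per level. Applying this to the runs of $b\in\mathcal C_1$, we obtain a partition $\mathcal P(b)$ of the tasks into blocks on which $b$ is constant, with at most two blocks per level.

Let $\mu$ be the uniform distribution on the $N$ constant vectors. At round $t$, let $q_t(b)\propto\exp(-\eta\sum_{s<t}g_s(b))$ on $\mathcal C_1$, and let $p_t=(1-\gamma)q_t+\gamma\mu$. The forecaster proceeds as follows.

1. Draw $a$ and $a'$ independently from $p_t$.
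2. Draw a level uniformly, then one of its groups uniformly. Give the blocks $I$ of this group independent uniform signs $\sigma_I$. Set $\sigma_I=0$ for all other blocks.
3. Play the vector $X_t$ that equals $a'$ on the blocks with $\sigma_I=-1$ and equals $a$ elsewhere.
4. For all $b\in\mathcal C_1$, set
$$g_t(b)=2\ell_t(X_t)\sum_{I\in\mathcal P(b)}\frac{\sigma_I\,\mathbb I\{a=b\text{ on }I\}}{\beta_I\,p_t(I,b)},$$
where $\beta_I=\mathbb P(\sigma_I\ne0)$ and $p_t(I,b)=p_t\{x:x=b\text{ on }I\}$.

Since $|\mathcal C_1|\le MN^2$, each round takes time polynomial in $M$ and $N$.

**Proposition 4.** *The above forecaster plays vectors with at most $w+3$ shifts. For suitable $\eta$ and $\gamma$, its regret against $\mathcal C_1$ satisfies*
$$R_n\le C\ln^2(MNn)\,\sqrt{nN\lceil M/w\rceil}.$$

**Proof.** The vector $X_t$ passes between $a$ and $a'$ at most $w+1$ times. Any other shift of $X_t$ is a shift of $a$ or of $a'$. This proves the first claim.

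Write $\mathbb E_t$ for expectation given the past and $\ell_t$. Put $\bar\ell_t=\sum_bp_t(b)\ell_t(b)$. Each coordinate of $X_t$ has the same law as under $p_t$, so
$$\mathbb E_t\ell_t(X_t)=\bar\ell_t\le\sum_bq_t(b)\ell_t(b)+\gamma.$$

Let $\ell_{t,I}(x)=M^{-1}\sum_{j\in I}\ell_t^{(j)}(x_j)$. Given $a$, $a'$ and the group, the observation is a constant plus $\frac12\sum_I\sigma_I(\ell_{t,I}(a)-\ell_{t,I}(a'))$. The term of $g_t(b)$ indexed by $I$ therefore has mean $\ell_{t,I}(b)-\mathbb E_t\ell_{t,I}(a')$. Summing over $\mathcal P(b)$ gives
$$\mathbb E_tg_t(b)=\ell_t(b)-\bar\ell_t.$$
The offset does not depend on $b$, so it cancels in (1).

Let $W=(L+1)\lceil M/w\rceil$. Then $\beta_I\ge1/W$, and $p_t(I,b)\ge\gamma/N$ for $I\in\mathcal P(b)$. At most two terms of $g_t(b)$ are nonzero, so $|g_t(b)|\le4WN/\gamma$ and
$$\mathbb E_tg_t(b)^2\le8W\sum_{I\in\mathcal P(b)}\frac1{p_t(I,b)}\le8W(L+1)\Big(\frac1{\alpha(b)}+\frac1{\alpha'(b)}\Big).$$
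Here $\alpha(b)$ and $\alpha'(b)$ are the $p_t$-probabilities of agreeing with $b$ on the whole of its first run and of its last run, respectively.

Fix an action $y$. Let $G(j)$ be the $p_t$-probability of playing $y$ in all of the tasks $1,\dots,j$, and put $G(M+1)=0$. The vectors $b$ whose first run uses $y$ and has length $j$ have total mass $G(j)-G(j+1)$, and they satisfy $\alpha(b)=G(j)$. Since $G(M)\ge\gamma/N$,
$$\sum_{j=1}^M\frac{G(j)-G(j+1)}{G(j)}\le1+\sum_{j<M}\ln\frac{G(j)}{G(j+1)}\le1+\ln\frac N\gamma.$$
We sum over $y$ and argue symmetrically for $\alpha'$. If $\gamma\le1/2$, then $q_t\le2p_t$, and we obtain
$$\sum_bq_t(b)\,\mathbb E_tg_t(b)^2\le32W(L+1)N\big(1+\ln(N/\gamma)\big).$$

Now take $\Lambda=\ln(MNn)$, $\eta=(nWN\Lambda)^{-1/2}$ and $\gamma=4\eta WN$. If this value of $\gamma$ exceeds $1/2$, the claimed bound exceeds $n$ and any parameters will do. Otherwise (1) applies, and
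$$R_n\le\gamma n+\frac{2\Lambda}\eta+C\eta nWN\Lambda^2\le C\Lambda^{3/2}\sqrt{nWN}.$$
It remains to note that $W\le C\Lambda\lceil M/w\rceil$. ∎

### 5.2 A lower bound for plays with few shifts

The lower bound hides a small bump, as in continuum-armed bandits [Kle04].

**Proposition 5.** *Suppose that $N\lfloor M/2\rfloor\ge2C_0k(1+n/M^2)$, where $k\ge1$. Every strategy whose plays have at most $k$ shifts has worst-case regret at least $cn/M$ against $\mathcal C_1$.*

**Proof.** Let $i$ range over the $K=N\lfloor M/2\rfloor$ choices of an action $y$ and a pair of tasks $\{2l-1,2l\}$. The array $f_i$ has entry $-1/4$ at $(2l-1,y)$, entry $1/4$ at $(2l,y)$, and zeros elsewhere. Let $f_0=0$ and $\Delta=1/(4M)$.

Put $z_i(x)=1$ if $x$ uses $y$ on some but not all of the pair, and $z_i(x)=0$ otherwise. Then $|f_i(x)|\le\Delta z_i(x)$. The legal vector that plays $y$ up to task $2l-1$ and another action afterwards has value $-\Delta$. The regret against $f_i$ is thus at least $\Delta\,\mathbb E(n-T_i)$.

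Each shift involves two actions, so $\sum_iz_i(X_t)\le2k$. Lemma 2 with $B=2k$ yields an $i$ such that $\mathbb P_{f_i}(T_i<n/2)\ge3/4$. The regret against this opponent is at least $3n\Delta/8$. ∎

## 6 The price in terms of the number of tasks

We first show that small soft regret forces $\mathcal A$ to have a small net. The passage from local packings to a global net is classical in statistics; see [YB99].

**Lemma 6.** *There is a subset $\mathcal A'\subset\mathcal A$ such that every element of $\mathcal A$ is within distance $CS_n/n$ of $\mathcal A'$, and*
$$\ln|\mathcal A'|\le C\,\frac{S_n^2}n\,\ln\big(2\min\{M,n\}\big).$$
*Moreover, either $|\mathcal A'|=1$ or $S_n\ge c\sqrt n$.*

**Proof.** Let $\delta_*=S_n/(c_1n)$ and $K_*=\lfloor\exp(n\delta_*^2)\rfloor$. By Lemma 3, when $\delta>\delta_*$, a $\delta$-separated subset of $\mathcal A$ in a ball of radius $2\delta$ has at most $K_*$ elements. Taking a maximal such subset in each ball, we can turn a net of radius $2\delta$ into a net of radius $\delta$ that is at most $K_*$ times larger.

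Start from a single point of $\mathcal A$, which is a net of radius $1$. Halve the radius until it is at most $2\delta_*$ or less than $1/M$; in the latter case the net is all of $\mathcal A$. This takes at most $\log_2(2M)$ steps.

If $K_*=1$, the final net is a single point. Otherwise $n\delta_*^2\ge\ln2$, so $S_n\ge c\sqrt n$ and there are at most $C\ln(2n)$ steps. ∎

In particular, regret against $\mathcal A$ exceeds regret against $\mathcal A'$ by at most $CS_n$.

**Theorem 7.** *For every constraint $\mathcal A\subset\mathcal X^M$ and every $n$,*
$$H_n\le C\min\big\{\sqrt{MN\ln M},\ M\sqrt{\ln N}\big\}\,S_n.$$
*Conversely, for all $M,N\ge2$ there are $\mathcal A$ and $n$ for which the price is at least $c\sqrt M/\ln^2M$. If $N\ge2M^3$, there are $\mathcal A$ and $n$ for which it is at least $cM/\sqrt{\ln M}$.*

**Proof.** *Upper bounds.* Applying (2) to the net of Lemma 6 gives
$$H_n\le C\sqrt{MN_{\mathcal A}\ln M}\;S_n.$$
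This proves the first bound, and also the second when $N_{\mathcal A}\le2C_0$.

Suppose that $N_{\mathcal A}>2C_0$. Fix a task $j$ in which $\mathcal A$ uses $N_{\mathcal A}$ actions, and set
$$\Delta=\min\Big\{\frac1{4M},\ \sqrt{\frac{N_{\mathcal A}}{2C_0n}}\Big\}.$$
For each of these actions $i$, let $f_i$ have entry $-M\Delta$ at $(j,i)$ and zeros elsewhere, and let $z_i(x)=\mathbb I\{x_j=i\}$. The regret against $f_i$ is $\Delta\,\mathbb E(n-T_i)$. Lemma 2 with $f_0=0$ and $B=1$ gives $S_n\ge3n\Delta/8$. On the other hand, (2) and $|\mathcal A|\le N^M$ give
$$H_n\le\min\big\{n,\ 2M\sqrt{3nN_{\mathcal A}\ln N}\big\}\le CM\sqrt{\ln N}\;n\Delta.$$

*Lower bounds.* Adding actions that $\mathcal A$ does not use leaves $H_n$ unchanged and cannot increase $S_n$. We may therefore use fewer than $N$ actions.

For the first lower bound we may assume that $M\ge4C_0+2$, since the price is always at least $1$. Take $\mathcal C_1$ with two actions, and $n=\lfloor M^3/(4C_0)\rfloor$. Proposition 5 with $k=1$ gives $H_n\ge cM^2$. Proposition 4 with $w=M$ gives $S_n\le CM^{3/2}\ln^2M$.

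For the second, take Example 2 and $n=\lfloor M^4/2\rfloor$. The unsigned vector $(P(j))_{j\le M}$ is at distance $1/M$ from $a_P$. Applying (2) to the unsigned vectors, we get
$$S_n\le2\sqrt{24nM^2\ln M}+n/M\le CM^3\sqrt{\ln M}.$$
To bound $H_n$, let the opponent draw $P$ uniformly and use the following losses at every round.

- In task $j$, the action $P(j)$ has loss $0$ and the other elements of $\mathbb F$ have loss $1/4$.
- In task $j(P)$, the signature of $P$ has loss $0$.
- For $Q\ne P$, the signature of $Q$ has loss $(1+r)/4$ in task $j(Q)$, where $r\le3$ is the number of tasks $j\ne j(Q)$ with $Q(j)=P(j)$.

Then $a_P$ has loss $0$, and every other legal vector has loss exactly $1/4$. A legal strategy sees only the value $1/4$ until it plays $a_P$, so it finds $a_P$ with probability at most $n/M^4\le1/2$. Hence $H_n\ge n/8$. ∎

## 7 The price in terms of the number of rounds

Theorem 7 says little when $M$ is much larger than $n$. We now give a bound that does not involve $M$. We first extract a sampling distribution from the soft problem, and then use it to construct features for a legal forecaster.

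### 7.1 A sampling distribution obtained from the soft problem

For a distribution $\pi$ on $\mathcal X^M$, let $\|f\|_\pi^2=\sum_x\pi(x)f(x)^2$. Put $\varepsilon=(S_n+\sqrt n)/n$. The following duality argument is close in spirit to the factorization-norm lower bounds of [ENU20].

**Lemma 8.** *There are a universal constant $C_1\ge1$ and a distribution $\pi$ on $\mathcal X^M$ such that, for all arrays $f$ and all $a\in\mathcal A$,*
$$|f(a)|\le C_1\varepsilon\big(\|f\|_\infty+\sqrt n\,\|f\|_\pi\big).$$

**Proof.** Consider the compact set
$$\mathcal G=\Big\{f:\ \|f\|_\infty\le1/4,\ \ \min_{a\in\mathcal A}f(a)\le-3\varepsilon\Big\}.$$
We claim that some $\pi$ satisfies $\|f\|_\pi^2\ge v_0/(4n)$ for all $f\in\mathcal G$. If not, the minimax theorem provides a distribution $\rho$ on $\mathcal G$ with $\int f(x)^2\,d\rho(f)\le v_0/(4n)$ for all $x$.

Fix any strategy, and let $E_f=\{\sum_tf(X_t)^2\le v_0\}$. By Markov's inequality, $\int\mathbb P_0(E_f)\,d\rho(f)\ge3/4$. By Lemma 1, some $f\in\mathcal G$ has $\mathbb P_f(E_f)\ge1/2$.

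Let $\tau$ be the first round $t$ at which $\sum_{s\le t}f(X_s)^2>v_0$, with $\tau=n$ if there is none. Consider the opponent who plays as $f$ through round $\tau$ and as $0$ afterwards. Then $\mathbb E\tau\ge n/2$. Moreover $\sum_{t\le\tau}f(X_t)^2\le v_0+1/16\le1$, so $\sum_{t\le\tau}f(X_t)\ge-\sqrt n$. The regret is therefore at least
$$3\varepsilon\,\mathbb E\tau-\sqrt n\ge S_n+\sqrt n/2.$$
Since the strategy was arbitrary, this contradicts the definition of $S_n$, and the claim follows.

For $f\ne0$, let $\nu=4\|f\|_\infty+3\sqrt{n/v_0}\,\|f\|_\pi$. By the claim, neither $f/\nu$ nor $-f/\nu$ belongs to $\mathcal G$. Hence $|f(a)|\le3\varepsilon\nu$ for all $a\in\mathcal A$. ∎

This is the only lower bound in the paper whose opponent reacts to past plays. All our results other than Lemma 8 and Theorem 9 also hold when the minimax values are defined with oblivious opponents.

### 7.2 A legal forecaster

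The forecaster in the next proof combines exponential weights with a regularized estimate and a bonus. This device has been used for adversarial kernel bandits; see [ZQSJ26, Iwa26]. Our contribution is to show that every constraint with small soft regret has suitable features.

**Theorem 9.** *For every constraint $\mathcal A\subset\mathcal X^M$ and every $n$,*
$$H_n\le C\sqrt{\ln(2n)}\;\min\big\{(nN)^{1/4},\ 1+\sqrt{S_n}\big\}\,S_n.$$
*In particular, since $H_n\le n$, the price is always at most $Cn^{1/3}\sqrt{\ln(2n)}$.*

**Proof.** Let $\mathcal A'$ be the net of Lemma 6. If it is a single point, then $H_n\le CS_n$. We may thus assume that $|\mathcal A'|\ge2$, in which case $n\varepsilon\le CS_n$. Put $\zeta=3C_1\varepsilon$. We may also assume that $\zeta\le1/2$, since otherwise $H_n\le n\le CS_n$.

*Removing rare actions.* Let $\pi$ be as in Lemma 8, and let $N_1=4C_1^2n\varepsilon^2$. Call a pair $(j,y)$ *rare* if $\pi\{x:x_j=y\}<1/N_1$.

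Given $a\in\mathcal A$, let $\omega$ be the fraction of tasks $j$ for which $(j,a_j)$ is rare, and let $f$ be the indicator array of these pairs. Then $f(a)=\omega$, and $\|f\|_\pi\le\omega/\sqrt{N_1}$ by the triangle inequality. Lemma 8 gives $\omega\le C_1\varepsilon+\omega/2$, that is, $\omega\le2C_1\varepsilon$.

Equip the arrays with the inner product $\langle f,g\rangle=M^{-1}\sum_{j,y}f^{(j)}(y)g^{(j)}(y)$ and its norm $\|\cdot\|$. Let $\ell_t'$ be $\ell_t$ with its rare entries set to zero. Each task has at most $N_*=\min\{N,N_1\}$ pairs that are not rare, so $\|\ell_t'\|^2\le N_*$.

*Features.* Define the positive semidefinite operator $\Gamma$ by $\langle f,\Gamma f\rangle=\|f\|_\pi^2$. The value $f(x)$ is the inner product of $f$ with the indicator array of $x$, which has norm $1$. Hence $\operatorname{tr}\Gamma=1$.

By Lemma 8 and the Hahn–Banach theorem, the form $f\mapsto f(a)$ is a sum of two linear forms, dominated by $C_1\varepsilon\|f\|_\infty$ and by $C_1\varepsilon\sqrt n\,\|\Gamma^{1/2}f\|$ respectively. The second can be written as $\langle f,b_a\rangle$, where $b_a=\Gamma^{1/2}u_a$ and $\|u_a\|\le C_1\varepsilon\sqrt n$. Applying this to $\ell_t'$ and using the bound on $\omega$, we get
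$$|\ell_t(a)-\langle\ell_t',b_a\rangle|\le\zeta\qquad\text{for all }a\in\mathcal A.\tag{3}$$

For a distribution $p$ on $\mathcal A$, let $\Omega_p=\sum_ap(a)\,b_a\otimes b_a$. It equals $\Gamma^{1/2}U\Gamma^{1/2}$, where $U=\sum_ap(a)\,u_a\otimes u_a$. The trace of $\Omega_p^{1/2}$ is the trace norm of $U^{1/2}\Gamma^{1/2}$, which is at most $\sqrt{\operatorname{tr}U\operatorname{tr}\Gamma}\le\zeta\sqrt n$. Set $\lambda=\zeta^2/N_*$ and $D=\sqrt{nN_*}\ge1$. Since $s/(s+\lambda)\le\sqrt{s/\lambda}$ for $s\ge0$,
$$\operatorname{tr}\big(\Omega_p(\Omega_p+\lambda I)^{-1}\big)\le D\qquad\text{for all }p.\tag{4}$$

*The forecaster.* Let $\mu$ maximize $\ln\det(\Omega_\mu+\lambda I)$ over distributions on $\mathcal A'$. The first-order optimality condition and (4) give $\langle b_a,(\Omega_\mu+\lambda I)^{-1}b_a\rangle\le D$ for all $a\in\mathcal A'$.

Take $\eta=\sqrt{\ln|\mathcal A'|/(nD)}$ and $\gamma=2\eta D$, and assume for now that $\gamma\le1/2$. Draw $X_t$ from $p_t=(1-\gamma)q_t+\gamma\mu$, where $q_t$ is the exponentially weighted distribution on $\mathcal A'$ built from
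$$g_t(a)=\ell_t(X_t)\,\langle b_a,V_t^{-1}b_{X_t}\rangle-2\zeta h_t(a).$$
Here $V_t=\Omega_{p_t}+\lambda I$ and $h_t(a)=\langle b_a,V_t^{-1}b_a\rangle^{1/2}$.

Since $V_t\succeq\gamma(\Omega_\mu+\lambda I)$, we have $h_t^2\le D/\gamma$, and so $|g_t|\le2D/\gamma=1/\eta$. Since $V_t\succeq\Omega_{p_t}$, we have $\mathbb E_t\langle b_a,V_t^{-1}b_{X_t}\rangle^2\le h_t(a)^2$, and so $\mathbb E_tg_t(a)^2\le4h_t(a)^2$. Finally, (4) and $q_t\le2p_t$ give $\sum_aq_t(a)h_t(a)^2\le2D$.

It remains to control the bias. Write $e_t(a)=\ell_t(a)-\langle\ell_t',b_a\rangle$. The first term of $g_t(a)$ has conditional mean
$$\langle\ell_t',b_a\rangle-\lambda\langle b_a,V_t^{-1}\ell_t'\rangle+\mathbb E_t\big[e_t(X_t)\langle b_a,V_t^{-1}b_{X_t}\rangle\big].$$
By the Cauchy–Schwarz inequality, the middle term has absolute value at most $\sqrt\lambda\,\|\ell_t'\|\,h_t(a)\le\zeta h_t(a)$. By (3), the last term also has absolute value at most $\zeta h_t(a)$. Therefore
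$$\ell_t(a)-\zeta-4\zeta h_t(a)\le\mathbb E_tg_t(a)\le\ell_t(a)+\zeta.$$
Taking expectations in (1), the regret against $\mathcal A'$ is at most
$$\gamma n+\frac{\ln|\mathcal A'|}\eta+8\eta nD+n\zeta\big(2+4\sqrt{2D}\big)\le C\sqrt D\,\Big(\sqrt{n\ln|\mathcal A'|}+n\varepsilon\Big).$$
If $\gamma>1/2$, the right-hand side exceeds $n$, so any strategy achieves it.

Lemma 6 now gives $H_n\le C\sqrt{D\ln(2n)}\,S_n$. To conclude, note that $\sqrt D=(nN_*)^{1/4}\le\min\{(nN)^{1/4},C\sqrt{S_n}\}$. ∎

Thus, up to logarithms, soft regret $n^\alpha$ with $\alpha\ge1/2$ always implies hard regret at most $n^{3\alpha/2}$. The two examples in the proof of Theorem 7 have prices of about $n^{1/6}$ and $n^{1/4}$. The worst-case exponent of $n$ therefore lies in $[1/6,1/4]$ for bounded $N$, and in $[1/4,1/3]$ in general. We leave its exact value open, as well as the worst-case price in terms of $M$ for intermediate values of $N$.

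## 8 A continuum of tasks

We now index the tasks by $[0,1]$, as in [LPS09]. A play is a measurable function $x:[0,1]\to\mathcal X$. The opponent chooses a measurable function $\ell_t:[0,1]\times\mathcal X\to[0,1]$, and the decision maker observes only $\int_0^1\ell_t(u,X_t(u))\,du$.

The comparison class consists of the right-continuous step functions with at most $m$ shifts. Let $V_n(m,k)$ be the minimax regret when the plays must be such step functions with at most $k$ shifts. The value $k=\infty$ means that there is no restriction. Thus $k=m$ is the hard constraint and $k=\infty$ is the soft one.

**Theorem 10.** *For all $n\ge N\ge2$ and $1\le m\le k\le\infty$ with $m$ finite, we have $c\,r\le V_n(m,k)\le C\,r\ln^2n$, where*
$$r=\begin{cases}\sqrt{Nn}+(Nn^2/k)^{1/3}&\text{if }m=1,\\[2pt] \min\big\{n,\ (m^2Nn^2)^{1/3}\big\}&\text{if }m\ge2.\end{cases}$$

**Proof.** *Upper bounds.* We discretize as in [LPS09]. Cut $[0,1]$ into $M$ equal cells, and treat each cell as one task whose losses are the averages over the cell. Moving the shifts of a comparator to the grid changes its cumulative loss by at most $mn/M$.

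Suppose that $m=1$ and $k\ge4$. We may assume that $k\le4n$, because for $k=4n$ the term $\sqrt{Nn}$ already dominates. Proposition 4 with $w=k-3$ gives regret at most
$$C\ln^2(MNn)\big(\sqrt{Nn}+\sqrt{NnM/k}\big)+n/M,$$
and we take $M=\lceil(nk/N)^{1/3}\rceil$.

In the remaining cases we may assume that $m\le n$, since the regret never exceeds $n$. We apply (2) to $\mathcal C_m$, which has at most $(MN)^{m+1}$ elements. The regret is at most $C\sqrt{nMNm\ln(MN)}+mn/M$, and we take $M=2\lceil(mn/N)^{1/3}\rceil$.

*Lower bound for $m=1$.* Lemmas 1–3 hold with the same proofs when averages over tasks are replaced by integrals. So does Proposition 5, with cells in place of tasks, even though plays may now shift inside a cell.

We first show that $V_n(1,\infty)\ge c\sqrt{Nn}$. If $N\le2C_0$, apply Lemma 3 to two constant functions with $\delta=1/2$. Otherwise put $\Delta=\sqrt{N/(2C_0n)}$, and let $f_i$ equal $-\Delta$ on action $i$ in all tasks and zero elsewhere. Let $z_i(x)$ be the measure of $\{u:x(u)=i\}$. Lemma 2 with $f_0=0$ and $B=1$ gives regret at least $3n\Delta/8$.

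The second term of $r$ exceeds the first only when $k<\sqrt{n/N}$. In that case $v=(nk/N)^{1/3}\ge k$. For $M=\lceil12C_0v\rceil$ we have
$$N\lfloor M/2\rfloor\ge4C_0Nv\ge2C_0k(1+n/M^2).$$
Proposition 5 then gives regret at least $cn/M\ge c(Nn^2/k)^{1/3}$.

*Lower bound for $m\ge2$.* It suffices to treat $k=\infty$. Cut $[0,1]$ into $s=\lfloor m/2\rfloor$ equal windows, and cut each window into
$$J=\big\lceil4C_0\max\{1,(n/(s^2N))^{1/3}\}\big\rceil$$
equal cells. A *candidate* is a cell together with an action other than $1$, so each window has $K=J(N-1)$ candidates.

The opponent selects one candidate in each window, uniformly and independently. He then plays as the function $f$ that equals $0$ on action $1$, equals $-1/4$ on the selected candidates, and equals $1/4$ on all other candidates. The play that minimizes $f$ in every task has at most $2s\le m$ shifts, so it belongs to the comparison class.

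Fix a window, and condition on the selections in the other windows. For a candidate $i$ of this window, let $z_i(x)$ be the fraction of its cell on which $x$ plays its action. When $i$ is selected, the window contributes
$$\frac1{4sJ}\,\mathbb E\Big(n-T_i+\sum_{l\ne i}T_l\Big)$$
to the regret. The quantity in parentheses is nonnegative, and it is at least $n/2$ whenever $T_i<n/2$ or $\sum_lT_l>2n$.

We apply Lemma 2 with $B=2$ and $\Delta=1/(2sJ)$, taking for $f_0$ the opponent who selects no candidate in this window. The choice of $J$ ensures that $K\ge2C_0(1+n\Delta^2)$. Each window thus contributes at least $3n/(32sJ)$ on average. The total is at least $3n/(32J)\ge c\,r$. ∎

For $m=1$, about $\sqrt{n/N}$ shifts are therefore necessary and sufficient to reach the soft rate, up to logarithms. The last proof shows why the gain disappears for $m\ge2$. With two shifts, a comparator can use an action on a short interval outside of which that action is bad. Searching for the interval then costs regret in proportion to the length searched, however many shifts are allowed.
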